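\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Device-to-Device Secure Coded Caching with XORs Only:\\ A Short Proof of the Centralized Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main result of Zewail and Yener on centralized device-to-device (D2D) secure coded caching. In this setting, $K\ge2$ users, each with a cache of $M$ file lengths, serve one another's requests from a library of $N\ge2$ files, and no user may learn anything about the files it did not request. The result is that sum rate $K/t$ is achievable at $M=\frac{Nt}{K-t}+\frac1t+1$ for $t=1,\ldots,K-1$, and that the convex envelope of these points is within a constant factor of the optimum for $M\ge2+\frac{N}{K-1}$. The original proof imports non-perfect secret sharing schemes and an order-optimality theorem for server-based delivery. We remove both. The files are encoded by XORs alone, so that decoding follows from terms cancelling in pairs and secrecy follows from one-time pads. The gap comes from a single cut, whose size is set by the rate of the code being bounded. On the stated memory range, the factor obtained is $13$ for $N\ge K$ and $28$ for $N<K$, in place of the $80$ given by the original argument.
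\end{abstract}

\begin{IEEEkeywords}
Coded caching, device-to-device communications, secure caching, one-time pad, order-optimality.
\end{IEEEkeywords}

\section{Introduction}
Much of the load on a wireless network comes from repeated requests for the same content. This load can be relieved by storing content at the users ahead of time, and by letting the users serve one another over \emph{device-to-device} (D2D) links. Reference \cite{MN} showed that, with suitably overlapping caches, one coded transmission can be useful to many users. Reference \cite{JCM} obtained a gain of the same kind when all transmissions are made by the users.

Confidentiality has been added to these models in two forms. \emph{Secure delivery} hides the library from an outside listener \cite{STC,AS}. \emph{Secure caching} hides from each user the files that it did not request. The latter was introduced for server-based delivery in \cite{RPKP}, where the files are encoded by a non-perfect, or ramp, secret sharing scheme \cite{BM,Yam}, and the resulting rate is shown to be within a factor $16$ of the optimum except for small caches when $N<K$.

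Zewail and Yener \cite{ZY} brought secure caching to D2D networks with $N$ files and $K$ users, concentrating on $N\ge K$. Their main result has two parts. The first \cite[Theorem 1]{ZY} is that the memory-rate pairs
\begin{equation}\label{points}
\Big(M_t,\frac Kt\Big),\qquad M_t=\frac{Nt}{K-t}+\frac1t+1,\qquad t=1,\ldots,K-1,
\end{equation}
and their convex envelope are achievable. Its proof rests on the existence of ramp schemes over large alphabets. The second \cite[Theorem 4]{ZY} is that this rate is within a constant factor of the optimum for $M\ge 2+\frac N{K-1}$. Its proof loses a factor $5$ against the server-based scheme and then invokes the gap theorem of \cite{RPKP}, for a total of $80$.

The closest later work is that of Fang, Liu and Kang \cite{FLKd2d}, on the more general problem of users on a cycle with a limited reception radius. For odd $K$, their model includes full connectivity. They recover the trade-off of \cite{ZY} by composing an outer secret sharing code with one ramp-coded caching scheme per sender. For $N\ge K$, they obtain a factor $15$ by selecting a cut for each segment of the envelope. Ramp schemes also underlie the general server-based constructions in \cite{MR,FLKend,FLKpriv}.

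In this paper, we prove both parts for all $N,K\ge2$, using no outside result beyond basic properties of entropy and Fano's inequality. There are two simplifications.

First, a ramp scheme protects \emph{every} set of shares of a given size, whereas only $K$ such sets are ever cached. These $K$ sets can be protected directly. We attach a random pad to each set of $t-1$ users, and mask the piece of a file indexed by a set of $t$ users with the pads of its subsets. Each share in a given cache then has a pad of its own, while the pads cancel in pairs at decoding. No field extension, MDS code or matrix inversion is needed.

Second, we do not fit a cut to each memory regime. Against any code with memory $M$ and sum rate $R\le K/2$, we take $\lfloor2R\rfloor$ users and $\lfloor2M\rfloor$ demand vectors. This one choice yields the factor $13$ for $N\ge K$, and $28$ otherwise, on the whole range $M\ge 2+\frac N{K-1}$.

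The allocation of shares and keys and the form of the transmissions are those of \cite{ZY}, which builds on \cite{MN,JCM,RPKP}. The cut-set inequality is that of \cite{RPKP,ZY}, with the number of demand vectors left free. We prove everything that we use from these works. The decentralized scheme of \cite{ZY} is a separate result and is not considered here.

Section \ref{sec:model} fixes the model, Section \ref{sec:scheme} presents the scheme, and Section \ref{sec:lower} gives the lower bound and the gap. Section \ref{sec:con} concludes. We write $[L]=\{1,\ldots,L\}$, and abbreviate $\cT\cup\{k\}$ and $\cT\setminus\{k\}$ to $\cT+k$ and $\cT-k$. An $r$-set is a subset of $[K]$ with $r$ elements.

\section{System Model}\label{sec:model}
We use the model of \cite{ZY}. A server holds $N\ge2$ independent files $W_1,\ldots,W_N$, each consisting of $F$ uniform bits, and there are $K\ge2$ users.

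\subsection{Cache Placement Phase}
Before the demands are known, the server privately gives user $k$ a cache $Z_k$ with $H(Z_k)\le MF$. The caches are functions of the library and of randomness generated at the server.

\subsection{Delivery Phase}
A demand vector $\bm d\in[N]^K$ is announced, and the server takes no further part. User $k$ broadcasts a function of $(Z_k,\bm d)$ of length $R_kF$ bits, where $R_k$ does not depend on $\bm d$. The sum rate is $\sum_kR_k$, and $X_{\bm d}$ denotes the collection of all $K$ signals. From $(Z_k,X_{\bm d})$ and $\bm d$, user $k$ forms an estimate $\hat W_{d_k}$ of its requested file. Its own signal is a function of its cache, so including that signal in its observation changes nothing.

\subsection{System Requirements}
\begin{definition}
The pair $(M,R)$ is achievable if, for all $\epsilon,\delta>0$, there are codes with arbitrarily large $F$, memory $M$ and sum rate at most $R$ such that, for all $\bm d$ and $k$,
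\begin{align}
\Pr(\hat W_{d_k}\ne W_{d_k})&\le\epsilon &&\text{(reliability)},\label{rel}\\
I\big((W_n)_{n\ne d_k};Z_k,X_{\bm d}\big)&\le\delta &&\text{(secure caching)}.\label{sec}
\end{align}
The infimum of such $R$ is denoted by $R_T^*(M)$.
\end{definition}

A code also provides \emph{secure delivery} if $I(W_1,\ldots,W_N;X_{\bm d})\le\delta$ for all $\bm d$. The scheme below has this property, and the lower bound does not assume it.

We denote by $R_T^C(M)$ the lower convex envelope of the points (\ref{points}), continued as a constant to the right. That is, $R_T^C(M)$ is the least value of $\sum_t\lambda_tK/t$ over probability vectors $(\lambda_t)_{t\in[K-1]}$ with $\sum_t\lambda_tM_t\le M$.

\section{Centralized Coded Caching Scheme}\label{sec:scheme}
Fix $t\in[K-1]$, and let $B=\binom{K-1}{t}$ and $F=tB$. A \emph{word} is a string of $t$ bits, and $\oplus$ is bitwise XOR. Throughout this section, $\cA$, $\cT$ and $\cU$ denote sets of $t-1$, $t$ and $t+1$ users, respectively.

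\subsection{Cache Placement Phase}
Split file $n$ into $B$ words $W_n(\cT)$, indexed by the $t$-sets that do not contain user $K$. Put $W_n(\cT)=0$ when $K\in\cT$. The server draws a uniform word $Y_n(\cA)$, called a \emph{pad}, for every $n$ and $\cA$. It also draws a uniform bit $P(\cU,j)$, called a \emph{key}, for every $\cU$ and $j\in\cU$. The pads, keys and files are mutually independent.

For every $t$-set $\cT$, define the \emph{share}
\begin{equation}\label{share}
S_n(\cT)=W_n(\cT)\oplus\bigoplus_{a\in\cT}Y_n(\cT-a).
\end{equation}
If we add the shares of all $t$-subsets of $\cU$, each pad $Y_n(\cU-a-a')$ occurs exactly twice. Hence
\begin{equation}\label{cancel}
\bigoplus_{a\in\cU}S_n(\cU-a)=\bigoplus_{a\in\cU}W_n(\cU-a).
\end{equation}
User $k$ stores the shares and keys whose index set contains $k$:
\begin{equation}\label{cache}
Z_k=\Big(\big(S_n(\cT):n\in[N],\ \cT\ni k\big),\ \big(P(\cU,j):\cU\ni k,\ j\in\cU\big)\Big).
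\end{equation}
The server then discards the pads.

\subsection{Coded Delivery Phase}
Label the $t$ bits of $S_n(\cT)$ by the members of $\cT$ in increasing order, and write $S_n(\cT)_j$ for the bit labelled $j$. For each $\cU\ni j$, user $j$ broadcasts
\begin{equation}\label{signal}
X(\cU,j)=P(\cU,j)\oplus\bigoplus_{l\in\cU-j}S_{d_l}(\cU-l)_j .
\end{equation}
It can do so because $\cU$ and each of these sets $\cU-l$ contain $j$.

Consider a user $k$, a set $\cT\not\ni k$ and $j\in\cT$. Every term of $X(\cT+k,j)$ other than $S_{d_k}(\cT)_j$ is in $Z_k$, so user $k$ learns that bit. It therefore obtains all the shares of file $d_k$. For $\cT\not\ni K$, take $\cU=\cT+K$ in (\ref{cancel}). The right side reduces to $W_n(\cT)$, since all its other terms have $K$ in their index set. Thus user $k$ recovers every word of $W_{d_k}$ without error, whether or not the demands are distinct.

\subsection{Rate Calculation}
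Each user belongs to $\binom{K-1}{t-1}=\frac{t}{K-t}B$ sets $\cT$ and to $B$ sets $\cU$. It therefore stores
\[
Nt\cdot\frac{t}{K-t}B+(t+1)B=M_tF
\]
bits and sends $B=F/t$ bits. The sum rate is $K/t$.

For longer files, run copies of the scheme on disjoint pieces of the files, with fresh pads and keys. The copies are independent, so their memories, loads and leakages add. Using different values of $t$ in different copies gives every rational convex combination of the points (\ref{points}); this is the memory sharing of \cite{MN}. An arbitrary combination is approached without increasing the memory by rounding the weights in favor of a point with the least $M_t$. With the secrecy analysis of the next subsection, we obtain the following.

\begin{theorem}\label{thm:ach}
Let $N,K\ge2$ and $t\in[K-1]$. The pair $(M_t,K/t)$ is achieved by a code that uses only XORs, has zero error, and provides secure caching and secure delivery with zero leakage. Consequently, $R_T^*(M)\le R_T^C(M)$ for all $M\ge\min_tM_t$.
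\end{theorem}

\begin{remark}\label{rem:closed}
In \cite{ZY}, the rate $K/t$ is written in terms of $M$. Put $Q=N+M-1$. Multiplying by $K-t$ shows that $M_t\le M$ is equivalent to
\begin{equation}\label{fit}
tQ-1\le K\Big(M-1-\frac1t\Big),
\end{equation}
that is, to $Qt^2-(1+(M-1)K)t+K\le0$, with equality when $M=M_t$. The roots of this quadratic have product $K/Q$. In the regime $N\ge K$ of \cite{ZY}, this product is less than $1$, so a root $t\ge1$ must be the larger one. Hence, for $N\ge K$ and $M=M_t$,
\begin{equation}\label{closed}
\frac Kt=\frac{2K(N+M-1)}{1+(M-1)K+\sqrt{(1-(M-1)K)^2-4KN}},
\end{equation}
which is the expression in \cite[Theorem 1]{ZY}. For $N<K$, the rate is still $K/t$, but $t$ may be the smaller root.
\end{remark}

\subsection{Secrecy Analysis}
Fix $\bm d$ and $k$. Let $V_k$ consist of
\begin{itemize}
\item[(a)] the shares $S_n(\cT)$ with $k\in\cT$, and
\item[(b)] the keys $P(\cU,j)$ with $k\in\cU$ and the signals $X(\cU,j)$ with $k\notin\cU$.
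\end{itemize}

We first show that $V_k$ is independent of the library. Condition on the library and on the pads $Y_n(\cA)$ with $k\in\cA$. By (\ref{share}), each share in (a) equals $Y_n(\cT-k)$ plus a constant, and different shares have different such pads. So the words in (a) are jointly uniform. Now condition on the remaining pads as well, which fixes all shares. By (\ref{signal}), each bit in (b) equals its own key plus a constant, so these bits are jointly uniform. Thus $V_k$ is uniform for every value of the library.

The rest of $(Z_k,X_{\bm d})$ consists of the signals $X(\cU,j)$ with $k\in\cU$. Every term of such a signal is in $V_k$, except possibly one bit of $S_{d_k}(\cU-k)$. By (\ref{cancel}), that share is determined by $W_{d_k}$ and the shares in (a). Hence $(Z_k,X_{\bm d})$ is a function of $(V_k,W_{d_k})$. This pair is independent of $(W_n)_{n\ne d_k}$, so (\ref{sec}) holds with $\delta=0$.

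Finally, every transmitted bit has its own key. Therefore $X_{\bm d}$ is uniform given the library and the pads, which gives secure delivery and completes the proof of Theorem \ref{thm:ach}.

\subsection{An Illustrative Example}
Take $N=K=4$ and $t=2$, as in the example of \cite{ZY}. Then $F=6$, $M=11/2$ and the sum rate is $2$. The pads sit on the vertices of a complete graph, and the shares sit on its edges. Omitting the file index,
\begin{align*}
S(12)&=W(12)\oplus Y(1)\oplus Y(2), & S(14)&=Y(1)\oplus Y(4),\\
S(13)&=W(13)\oplus Y(1)\oplus Y(3), & S(24)&=Y(2)\oplus Y(4),\\
S(23)&=W(23)\oplus Y(2)\oplus Y(3), & S(34)&=Y(3)\oplus Y(4).
\end{align*}
A user stores the three edges at its vertex, and each is masked by the pad at its other end. After delivery, the user adds shares around triangles, e.g., $W(12)=S(12)\oplus S(14)\oplus S(24)$.

\subsection{Discussion}
The encoding (\ref{share}) is in general not a ramp scheme. In the example, a triangle has as many shares as a cache and yet reveals information. Giving up the threshold property is what permits single bits. Indeed, \cite{ZY} uses here twelve shares of which any six reveal nothing. With one-bit shares and linear decoding, the six decoding equations would span a binary $[12,6,7]$ code, which the Hamming bound excludes.

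The sum in (\ref{share}) is the mod-$2$ coboundary operator of a simplex, and (\ref{cancel}) is the classical fact that its square is zero \cite{Hat}. Related algebra is used in codes for distributed storage \cite{DLW}, including secure ones \cite{EKM}. The extreme cases of (\ref{share}) are familiar in caching. For $t=K-1$ it is additive secret sharing, and for $t=1$ it uses one common pad, as in a three-user example of \cite{FLKend}. The division of a user's observation into a uniform part and a part computable with the requested file also appears, for Vandermonde shares, in \cite[Section III-D]{FLKpriv}. We are not aware of an earlier use of (\ref{share}) for general $t$ in secure caching.

\section{Lower Bound}\label{sec:lower}
Let $(M,R)$ be achievable, and take a code satisfying (\ref{rel}) and (\ref{sec}). Fix integers $s\in[K]$ and $b\ge1$, and put $m=\min\{sb,N\}$. Number the users so that $R_1\ge\cdots\ge R_K$. The users outside $[s]$ then have total rate at most $(1-s/K)R$.

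Choose demand vectors $\bm d^1,\ldots,\bm d^b$ in which the users of $[s]$ request $m$ different files in all. Let $\bar W$ consist of these files, except the one requested by user $1$ in $\bm d^1$. Let $V=(Z_1,X_{\bm d^1})$. Let $E$ consist of $Z_2,\ldots,Z_s$ and the signals sent by the users outside $[s]$ under $\bm d^2,\ldots,\bm d^b$.

The signals of the users in $[s]$ are functions of their caches. Hence $(V,E)$ determines the estimates of these users under all $b$ demand vectors, and Fano's inequality, applied to each file, gives $H(\bar W|V,E)\le N(1+\epsilon F)$. Using (\ref{sec}) for user $1$,
\begin{align*}
(m-1)F-\delta\le H(\bar W|V)&\le H(E)+H(\bar W|V,E)\\
&\le(s-1)MF+(b-1)\Big(1-\frac sK\Big)RF+N(1+\epsilon F).
\end{align*}
Dividing by $F$, and letting $F\to\infty$ and then $\epsilon\to0$, gives
\begin{equation}\label{cut}
\min\{sb,N\}-1\le(s-1)M+(b-1)\Big(1-\frac sK\Big)R .
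\end{equation}
The case $s=1$, $b=2$ shows that $R\ge\frac K{K-1}>1$.

Now suppose that $M\ge1$ and $R\le K/2$, and choose
\[
s=\lfloor2R\rfloor,\qquad b=\lfloor2M\rfloor .
\]
Then $2\le s\le K$ and $b\ge2$. Since $M<\frac{b+1}2$ and $R<\frac{s+1}2$, the right side of (\ref{cut}) is strictly less than
\[
\frac{(s-1)(b+1)+(b-1)(s+1)}{2}=sb-1 .
\]
The minimum in (\ref{cut}) must therefore be $N$, and so
\[
N-1\le(2R-1)M+(2M-1)R=(4M-1)R-M .
\]
We have proved the following.

\begin{theorem}\label{thm:lower}
For $N,K\ge2$ and $M\ge1$,
\begin{equation}\label{lower}
R_T^*(M)\ge\min\Big\{\frac K2,\ \frac{N+M-1}{4M-1}\Big\}.
\end{equation}
\end{theorem}

\begin{remark}
Setting $b=\lfloor N/s\rfloor$ in (\ref{cut}) gives the lower bound of \cite[Theorem 3]{ZY}. The idea of using secrecy to remove one user's observation from the cut is due to \cite{RPKP}. A number of demand vectors proportional to $M$ has been used before, e.g., in \cite{HKD}. What shortens the argument here is that $s$ is chosen from $R$ in the same way as $b$ is chosen from $M$.
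\end{remark}

Comparing (\ref{lower}) with the best point of (\ref{points}) that fits in the cache gives \cite[Theorem 4]{ZY} with explicit constants.

\begin{theorem}\label{thm:gap}
For $N,K\ge2$ and $M\ge2+\frac N{K-1}$,
\[
1\le\frac{R_T^C(M)}{R_T^*(M)}\le c,\qquad\text{where } c=13 \text{ if } N\ge K,\text{ and } c=28\text{ otherwise.}
\]
\end{theorem}
\begin{proof}
The comparison is carried out in the Appendix.
\end{proof}

\section{Conclusions}\label{sec:con}
We have reproved from first principles the achievability of the centralized D2D secure caching trade-off of \cite{ZY}, and its order-optimality for $M\ge2+\frac N{K-1}$. The identity (\ref{cancel}) takes the place of ramp secret sharing, and yields a binary code on files of $t\binom{K-1}{t}$ bits. A single cut takes the place of the comparison with server-based delivery and of the gap theorem behind it. The resulting factors, $13$ for $N\ge K$ and $28$ for $2\le N<K$, are not claimed to be the best possible.

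\appendices
\section{Proof of Theorem \ref{thm:gap}}
The left inequality is Theorem \ref{thm:ach}. Recall that $Q=N+M-1$. Condition (\ref{fit}) holds at $t=1$, because $M\ge M_1$. It fails at $t=K$, where it reads $KN\le0$. Let $t\in[K-1]$ be the largest value for which it holds, and put $r=K/t$. Then $M_t\le M$, so $R_T^C(M)\le r$.

Since (\ref{fit}) fails at $t+1$,
\[
K\Big(M-\frac32\Big)\le K\Big(M-1-\frac1{t+1}\Big)<(t+1)Q\le2tQ,
\]
that is, $r(M-\frac32)<2Q$. As $M\ge2$, this gives $r\le4Q$. If $N\ge K$, we also have $r\le K\le Q$. Therefore
\[
r(4M-1)=4r\Big(M-\frac32\Big)+5r\le8Q+5r\le cQ .
\]
Together with $r\le K$ and Theorem \ref{thm:lower}, this yields
\[
R_T^C(M)\le r\le c\,\min\Big\{\frac K2,\ \frac Q{4M-1}\Big\}\le c\,R_T^*(M),
\]
which proves the theorem. \hfill$\blacksquare$

\begin{remark}
The appendix of \cite{ZY} evaluates the right side of (\ref{closed}) at arbitrary $M\ge M_1$. That quantity is also at most $c\,R_T^*(M)$. It equals $K/\tau$, where $\tau$ is the larger root of the quadratic in Remark \ref{rem:closed}, and (\ref{fit}) gives $\tau\ge t$.
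\end{remark}

\begin{thebibliography}{99}

\bibitem{MN}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

\bibitem{JCM}
M.~Ji, G.~Caire, and A.~F. Molisch, ``Fundamental limits of caching in wireless D2D networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~2, pp.~849--869, 2016.

\bibitem{STC}
A.~Sengupta, R.~Tandon, and T.~C. Clancy, ``Fundamental limits of caching with secure delivery,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~10, no.~2, pp.~355--370, 2015.

\bibitem{AS}
Z.~H. Awan and A.~Sezgin, ``Fundamental limits of caching in D2D networks with secure delivery,'' in \emph{Proc. IEEE Int. Conf. Commun. Workshop (ICCW)}, 2015.

\bibitem{RPKP}
V.~Ravindrakumar, P.~Panda, N.~Karamchandani, and V.~M. Prabhakaran, ``Private coded caching,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~13, no.~3, pp.~685--694, 2018.

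\bibitem{BM}
G.~R. Blakley and C.~Meadows, ``Security of ramp schemes,'' in \emph{Proc. CRYPTO}, 1984.

\bibitem{Yam}
H.~Yamamoto, ``Secret sharing system using $(k,L,n)$ threshold scheme,'' \emph{Electronics and Communications in Japan (Part I)}, vol.~69, no.~9, pp.~46--54, 1986.

\bibitem{ZY}
A.~A. Zewail and A.~Yener, ``Device-to-device secure coded caching,'' arXiv:1809.06844, 2018.

\bibitem{FLKd2d}
H.~Fang, N.~Liu, and W.~Kang, ``Secure D2D coded caching under radius-limited connectivity via lifting,'' arXiv:2610.05065, 2026.

\bibitem{MR}
S.~S. Meel and B.~S. Rajan, ``Secretive coded caching from PDAs,'' arXiv:2107.00399, 2021.

\bibitem{FLKend}
H.~Fang, N.~Liu, and W.~Kang, ``Characterizing the optimal memory-rate tradeoff in secure coded caching for small buffer or small rate,'' arXiv:2504.19601, 2025.

\bibitem{FLKpriv}
H.~Fang, N.~Liu, and W.~Kang, ``Order-optimal coded caching with file and demand privacy,'' arXiv:2610.06998, 2026.

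\bibitem{Hat}
A.~Hatcher, \emph{Algebraic Topology}. Cambridge University Press, 2002.

\bibitem{DLW}
I.~Duursma, X.~Li, and H.-P. Wang, ``Multilinear algebra for distributed storage,'' arXiv:2006.08911, 2020.

\bibitem{EKM}
A.~Elmahdy, M.~Kleckler, and S.~Mohajer, ``Secure determinant codes for distributed storage systems,'' arXiv:2201.00313, 2022.

\bibitem{HKD}
J.~Hachem, N.~Karamchandani, and S.~Diggavi, ``Effect of number of users in multi-level coded caching,'' arXiv:1504.05931, 2015.

\end{thebibliography}

\end{document}
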